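# One or Five: The Variance of Richardson-Romberg Langevin Dynamics with Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Richardson-Romberg Langevin Dynamics (SGRRLD) drives two chains with one Brownian motion, so that extrapolation removes bias without adding variance. Its central limit theorem assumes that two Langevin diffusions with common noise have a unique joint invariant law. We ask what the two chains do when there are several such laws. For every smooth dissipative potential with bounded Hessian, we list all the joint invariant laws and show that the algorithm always selects the same one: the chains become conditionally independent given the Brownian path. This holds for any coupling of the minibatches, and also for exact gradients. We deduce a central limit theorem without the uniqueness hypothesis, in which the excess variance is a minimum mean squared error. For each potential, the worst-case ratio of this variance to that of a single chain is either exactly 1 or exactly 5, the value for independent chains. The value 5 occurs for targets arbitrarily close to a Gaussian, and occasional reflections of the noise always restore the value 1.

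## 1 Introduction

Stochastic Gradient Langevin Dynamics (SGLD) has a bias proportional to its step size. Durmus, Şimşekli, Moulines, Badeau and Richard [1] cancel this bias by combining two chains, with steps $\gamma/2$ and $\gamma$ and weights $2$ and $-1$. Independent chains would multiply the asymptotic variance by $2^2+1^2=5$. Following [2, 3], they therefore give both chains the same Brownian motion, and prove that the factor drops to 1.

Their proof, like that of Lemaire, Pagès and Panloup [3], assumes that the *duplicated diffusion* has a unique invariant measure (assumption A4 in the supplement of [1]). With shared noise, this means that any two trajectories merge in a statistical sense. Sufficient conditions, such as strict convexity or dimension one, are given in [3, 4]. Without uniqueness, these works do not identify the variance or show that it exists.

In this paper, we ask which invariant measure the algorithm selects. The diagonal is a natural guess, since the chains start together and discretize one equation with one noise. We show that whenever there is a choice, this guess is wrong: the chains select the measure that is furthest from the diagonal. This gives the variance of SGRRLD for all potentials in our class.

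The closest results come from random dynamical systems. Baxendale and Stroock [5, 6] relate the invariant measures of a two-point motion to the sign of the top Lyapunov exponent, on compact manifolds and under hypoellipticity and controllability hypotheses. We borrow their analysis of the logarithmic distance near the diagonal, but need no such hypotheses, because the gradient structure supplies the required nondegeneracy. Stability of chaotic two-point motions under small noise is known for certain incompressible flows [7, 8]. There, the perturbation is an independent elliptic noise and the limit is an explicit product measure. Here, the perturbation is the algorithm's own error, which may be degenerate and correlated across the chains, and the limit is not explicit.

## 2 Preliminaries

### 2.1 Stochastic Gradient Richardson-Romberg Langevin Dynamics

The target $\pi\propto e^{-U}$ on $\mathbb R^d$ is invariant for
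$$d\vartheta_t=-\nabla U(\vartheta_t)dt+\sqrt2\,dB_t,\tag{1}$$
whose generator is $\mathcal A=\Delta-\langle\nabla U,\nabla\rangle$. Write a stochastic gradient as $\nabla U+\xi$. Starting from $x_0=y_0$, and with $\gamma=\gamma_{k+1}$, one iteration of SGRRLD reads
$$\begin{aligned}
x_{k+1}&=x_k-\gamma(\nabla U+\xi^3)(x_k)+\sqrt{2\gamma}\,Z,\\
y_{k+1/2}&=y_k-\tfrac\gamma2(\nabla U+\xi^1)(y_k)+\sqrt\gamma\,Z^1,\\
y_{k+1}&=y_{k+1/2}-\tfrac\gamma2(\nabla U+\xi^2)(y_{k+1/2})+\sqrt\gamma\,Z^2.
\end{aligned}\tag{2}$$
All noises are drawn afresh at each iteration. The vectors $Z^1,Z^2,Z^3$ are independent standard Gaussians, and
$$Z=\Sigma^\top(Z^1+Z^2)/\sqrt2+(\mathrm{Id}-\Sigma^\top\Sigma)^{1/2}Z^3.$$
Shared noise means $\Sigma=\mathrm{Id}$. With $\Gamma_K=\sum_{k=1}^K\gamma_k$, the estimator is
$$\hat\pi_K(f)=\Gamma_K^{-1}\sum_{k<K}\gamma_{k+1}\{f(y_k)+f(y_{k+1/2})-f(x_k)\}.$$
The indexing used in [1] changes it by $O_{\mathbb P}(1/\Gamma_K)$. If $\mathcal Ag=f-\pi(f)$, a single SGLD chain has asymptotic variance $\sigma^2(f)=2\pi(|\nabla g|^2)$ [9].

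### 2.2 The Duplicated Diffusion

The duplicated diffusion $(X,Y)$ consists of two solutions of (1) whose Brownian motions have correlation $\Sigma$. Unless stated otherwise, $\Sigma=\mathrm{Id}$, and we denote its semigroup by $Q_t$.

Let $(\vartheta_t)_{t\in\mathbb R}$ be a stationary solution of (1), and let $\mu_B$ be the conditional law of $\vartheta_0$ given the past increments of $B$. This is Le Jan's statistical equilibrium [10]. Conditioning on the increments over $[-t,0]$ and using martingale convergence gives
$$\Pi_\star:=\mathbb E[\mu_B\otimes\mu_B]=\lim_{t\to\infty}(\pi\otimes\pi)Q_t.\tag{3}$$
Thus $\Pi_\star$ is invariant. It describes two samples that are conditionally independent given $B$.

## 3 Invariant Measures of the Duplicated Diffusion

The technical conditions **A1**–**A3** and the full proofs are given in the supplementary document. The potential need only be smooth and dissipative, with bounded Hessian and derivatives of polynomial growth.

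Let $H=\nabla^2U$. Since Hessians are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal subspaces $E_i$ that are invariant under every $H(x)$. We call them *blocks*. Then $U(x)=\sum_iU_i(x^i)$ and $\pi=\otimes_i\pi_i$. Let $\dot J_t=-H(\vartheta_t)J_t$ with $J_0=\mathrm{Id}$, and set
$$\lambda_i=\lim_{t\to\infty}t^{-1}\mathbb E\log\|J_t|_{E_i}\|.$$
A block is *chaotic* if $\lambda_i>0$. Let $\pi_i^{\rm diag}$ be the image of $\pi_i$ on the diagonal of $E_i\times E_i$.

**Theorem 1.** *Assume **A1**. On a block $E_i$, the duplicated diffusion has an invariant probability measure carried by $\{x^i\ne y^i\}$ if and only if the block is chaotic. This measure $\nu_i$ is then unique and absolutely continuous.*

*If there are $q$ chaotic blocks, $Q_t$ has exactly $2^q$ ergodic invariant measures, namely the products of factors $\pi_i^{\rm diag}$ or $\nu_i$. The product that uses $\nu_i$ on every chaotic block is $\Pi_\star$.*

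*Proof (Sketch).* A Fourier argument shows that the Hessians on a block of dimension at least two generate the full matrix Lie algebra. Every invariant measure reaches the vicinity of the diagonal, where this algebra forces any two off-diagonal measures to overlap. The existence criterion follows from the drift of $\log|Y^i-X^i|$. $\square$

## 4 Convergence Analysis

We first identify the limit of the occupation measure $\Pi_K=\Gamma_K^{-1}\sum_{k<K}\gamma_{k+1}\delta_{(x_k,y_k)}$.

**Theorem 2.** *Assume **A1**–**A3** and $\Sigma=\mathrm{Id}$. Then $\Pi_K\to\Pi_\star$ weakly, in probability.*

*Proof (Sketch).* Divided by the size of the numerical error, the difference of the chains approaches an affine diffusion. Its noise has a nonzero part that is independent of $B$. On a chaotic block this diffusion grows exponentially, so it cannot account for a positive fraction of the time. $\square$

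The source of this extra noise is specific to extrapolation. Bias cancellation requires equal minibatch sizes, so over one iteration the fine chain has half the gradient variance of the coarse chain. No coupling of the minibatches can cancel this mismatch. With exact gradients, the same role is played by $Z^1-Z^2$, which only the fine chain sees.

Let $\mathcal P$ be the class of smooth functions whose derivatives of all orders have polynomial growth.

**Theorem 3.** *Assume **A1**–**A3** with $\gamma_k=\gamma_1k^{-\alpha}$, $\alpha\in[1/5,1)$, and $\Sigma=\mathrm{Id}$. For $f\in\mathcal P$, $\sqrt{\Gamma_K}(\hat\pi_K(f)-\pi(f))$ converges in law to a Gaussian variable with variance*
$$\sigma_{\rm R}^2(f)=\sigma^2(f)+8\,\mathbb E\big|\nabla g(\vartheta_0)-\mu_B(\nabla g)\big|^2.\tag{4}$$
*The mean, given in (S8), is zero if $\alpha>1/5$. For $\|\Sigma\|<1$, the same convergence holds with the same mean and a variance at least $\sigma_{\rm R}^2(f)$.*

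*Proof (Sketch).* The Poisson equation reduces the error to a martingale, whose bracket is identified by Theorem 2. The comparison follows from the Cauchy-Schwarz inequality. $\square$

The excess variance is thus proportional to the error made in predicting $\nabla g(\vartheta_0)$ from the entire past of the noise. Its worst case takes only two values.

**Theorem 4.** *Assume **A1**. Over nonconstant $f\in\mathcal P$,*
$$\sup_f\frac{\sigma^2_{\rm R}(f)}{\sigma^2(f)}=\begin{cases}1&\text{if no block is chaotic},\\5&\text{otherwise.}\end{cases}$$
*If $\mathbb R^d$ is a single chaotic block, then $\sigma_{\rm R}^2(f)>\sigma^2(f)$ unless $f=c+\langle w,\nabla U\rangle$ for some $c\in\mathbb R$ and $w\in\mathbb R^d$.*

The loss disappears if $\Sigma$ may depend on the state. The next result adapts reflection coupling [11], whose sticky version is used for variance reduction in [12].

**Proposition 5.** *In Theorem 3, replace $\Sigma=\mathrm{Id}$ by the reflection across $(y_k-x_k)^\perp$ whenever $|y_k-x_k|>\gamma_{k+1}^{1/8}$. Then the limit has the same mean and variance $\sigma^2(f)$.*

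## 5 A Nearly Gaussian Example

Strongly convex potentials give the value 1 in Theorem 4. To see that 5 also occurs, we imitate isotropic Brownian flows of gradient type, whose top exponent is proportional to $d-4$ [13, 14].

Let $d\ge5$. By Carathéodory's theorem, there are finitely many pairwise non-collinear unit vectors $k_j$ and weights $w_j>0$ such that $\sum_jw_jk_j^{\otimes4}$ is the fourth moment tensor of the uniform law on the sphere. Put $V(x)=\sum_j\sqrt{w_j}\cos\langle k_j,x\rangle$.

**Proposition 6.** *For all small $\varepsilon>0$, the potential $|x|^2/2+\varepsilon V(\varepsilon^{-3/2}x)$ satisfies **A1** and has a single block, which is chaotic.*

*Proof.* Condition **A1** is clear. By scaling space and time, we may take $U=\varepsilon^3|x|^2/2+\varepsilon V$.

A subspace invariant under the Hessians is invariant under each $k_jk_j^\top$. If it contained a unit vector $u$ and were orthogonal to a unit vector $u'$, then $\sum_jw_j\langle k_j,u\rangle^2\langle k_j,u'\rangle^2$ would vanish. This sum equals $1/(d(d+2))$, so there is one block.

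The generator of $(\vartheta_t,J_tv)$ is
$$\Delta_x+\varepsilon\mathcal B-\varepsilon^3(x\cdot\nabla_x+v\cdot\nabla_v),\qquad \mathcal B=-\nabla V\cdot\nabla_x-(\nabla^2V\,v)\cdot\nabla_v.$$
Set $c_j=\langle k_j,v\rangle/|v|$ and $h=\mathcal B\log|v|=\sum_j\sqrt{w_j}\,c_j^2\cos\langle k_j,x\rangle$. Then $\Delta_xh=-h$, and $\mathcal Bh$ is a trigonometric polynomial in $x$ with constant term
$$\sum_jw_j\left(\tfrac12c_j^2-c_j^4\right)=\frac{d-4}{2d(d+2)}=:c_d.$$
Let $h_2$ be the trigonometric polynomial without constant term that solves $\Delta_xh_2=c_d-\mathcal Bh$. The generator maps $\log|v|+\varepsilon h+\varepsilon^2h_2$ to $c_d\varepsilon^2+O(\varepsilon^3+\varepsilon^4|x|)$. Since $h$ and $h_2$ are bounded and $\pi(|x|)=O(\varepsilon^{-3/2})$, we get $\lambda=c_d\varepsilon^2+O(\varepsilon^{5/2})>0$. $\square$

The density of this target is within a factor $1+O(\varepsilon)$ of the standard Gaussian density, uniformly on $\mathbb R^d$.

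## 6 Conclusion

We determined the joint long-run law of the two SGRRLD chains and their asymptotic variance, without assuming that the duplicated diffusion is uniquely ergodic. Shared noise is at least as good as every constant $\Sigma$ with $\|\Sigma\|<1$, but its worst-case benefit is either complete or nil. The results are asymptotic: we give no rate in Theorem 2. We also do not treat constant matrices $\Sigma\neq\mathrm{Id}$ of norm one.

---

# Supplementary Document

## 1 Assumptions for the Theoretical Analysis

**A1.** $U\in\mathcal P$, $\|H\|\le L$, and $\langle\nabla U(x),x\rangle\ge a|x|^2-a'$ for some $a,a'>0$.

**A2.** The field $\xi$ is smooth and centered, $|\xi(x)|\le C(1+|x|)$, and each derivative of $\xi$ is bounded by a deterministic polynomial. The triples $(\xi^1,\xi^2,\xi^3)$ are i.i.d. across iterations and independent of the Gaussian variables. Their components have the law of $\xi$, and $\xi^1,\xi^2$ are independent.

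**A3.** $\gamma_k=\gamma_1k^{-\alpha}$ with $\alpha\in(0,1)$.

The dependence between $\xi^3$ and $(\xi^1,\xi^2)$ is arbitrary, and $\xi=0$ is allowed.

By the usual drift estimate, all moments of the chains and of (1) are bounded uniformly in time. The Poisson equation is solvable in $\mathcal P$, by [15] and interior elliptic estimates. Every invariant measure of the duplicated diffusion has both marginals equal to $\pi$.

In one-step estimates, $O(\cdot)$ and $o(\cdot)$ refer to all conditional $L^p$ norms given the past, up to a polynomial factor in the current state. We use the following results.

* **(R1)** [16] For a bracket-generating family of smooth vector fields and any starting point, some composition of their flows, run for positive times, is a submersion as a function of those times.
* **(R2)** [17, Theorem 1.5] Suppose that $P_t\mathcal V\le Ce^{-ct}\mathcal V+C$. Suppose also that, at one sufficiently large time, the transition laws from any two points of a sublevel set of $\mathcal V$ overlap by a positive amount depending only on that set. Then $P_t(p,\cdot)$ is within $C'(1+\mathcal V(p))e^{-c't}$ of a unique invariant law in total variation.
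* **(R3)** [18, Theorem 2 and Remark 2] Let $\nu$ be invariant. If, for $\nu\otimes\nu$-almost every pair, the transition laws at some integer time are not singular, then $P_t(p,\cdot)\to\nu$ in total variation for $\nu$-almost every $p$.
* **(R4)** [19, Theorems 4.9.17 and 7.4.1] Consider a diffusion with continuous coefficients and a well-posed martingale problem. A probability measure that annihilates its generator on $C_c^\infty$ is invariant. Chains converge in law to this diffusion if their initial values converge, their conditional means and covariances per unit time converge locally uniformly to its coefficients, and their maximal jumps vanish in $L^2$ after localization.

## 2 Proof of Theorem 1

We assemble the proof from the lemmas below. Each $U_i$ satisfies **A1**, and $Q_t=\otimes_iQ^i_t$. On a block, $D=Y-X$ solves
$$\dot D_t=-\bar H(X_t,D_t)D_t,\qquad \bar H(x,z)=\int_0^1H(x+sz)\,ds.\tag{S1}$$
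Hence $\log|D_t|$ is $L$-Lipschitz in $t$, and both the diagonal and its complement are absorbing. The only invariant law on the diagonal is $\pi_i^{\rm diag}$.

On a block of dimension one, $\lambda_i=-\pi_i(U_i'')=-\pi_i(U_i'^2)<0$. The sign of $D$ is conserved, while $D$ has mean zero under every invariant law. So there is no off-diagonal invariant law.

On the other blocks, Lemma S5 gives uniqueness and absolute continuity, and Lemma S6 shows that existence implies $\lambda_i>0$. Conversely, if $\lambda_i>0$, Lemma S7 shows that the corresponding marginal of $\Pi_\star$ is off-diagonal.

Now split an invariant measure of $Q_t$ according to the set of blocks on which $x^i=y^i$. Each normalized piece $\Pi$ is invariant, with block marginals $\Pi_i\in\{\pi_i^{\rm diag},\nu_i\}$. For bounded $\varphi_i$, we have $Q^i_t\varphi_i\to\Pi_i(\varphi_i)$ $\Pi_i$-almost everywhere, by Lemma S5 or the ergodicity of (1). Thus
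$$\Pi(\otimes_i\varphi_i)=\Pi(\otimes_iQ_t^i\varphi_i)\to\prod_i\Pi_i(\varphi_i),$$
and $\Pi$ is a product. These products are mutually singular, so they are exactly the ergodic measures. Lemma S7 identifies $\Pi_\star$ among them. $\square$

In Lemmas S1–S6, we work on one block $E=\mathbb R^n$ with $n\ge2$ and drop the index $i$.

**Lemma S1.** *The elements $(1,-H(x))$, $x\in E$, generate the Lie algebra $\mathbb R\oplus\mathfrak{gl}(n)$.*

*Proof.* If $U$ were a polynomial, $H$ would be constant and would have an invariant line. So the tempered distribution $\hat U$ has a point $\omega\neq0$ in its support.

Let $M$ be symmetric and orthogonal to every $H(x)-H(0)$. Then $\mathrm{tr}(MH)$ is constant, so $\langle\eta,M\eta\rangle\hat U(\eta)$ is supported at $0$. Hence $\langle\omega,M\omega\rangle=0$. After normalizing $\omega$, the projector $P=\omega\omega^\top$ therefore lies in the span of the matrices $H(x)-H(0)$.

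The Lie algebra $\mathfrak h$ generated by the Hessians contains $P$ and is stable under transposition. It splits along the eigenspaces of $[P,\cdot]$. These consist of the matrices $w\omega^\top$ with $w\perp\omega$, their transposes, and the matrices that commute with $P$.

Put $W=\{w\perp\omega:w\omega^\top\in\mathfrak h\}$. If $M\in\mathfrak h$ commutes with $P$ and $M\omega=c\omega$, then $[M,w\omega^\top]=(Mw-cw)\omega^\top$. Hence $\mathbb R\omega\oplus W$ is $\mathfrak h$-invariant, and minimality of the block gives $W=\omega^\perp$. Since
$$[w\omega^\top,\omega w'^\top]=ww'^\top-\langle w,w'\rangle P,$$
we obtain $\mathfrak h=\mathfrak{gl}(n)$.

Finally, the matrices $M$ for which $(0,M)$ is generated form an ideal of $\mathfrak{gl}(n)$. This ideal contains $P$, which is neither scalar nor traceless, so it is all of $\mathfrak{gl}(n)$. $\square$

For points $p_1,\dots,p_m\in E$, consider the map
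$$(0,\infty)^m\ni\mathbf t\mapsto\Big(\sum_jt_j,\ e^{-t_mH(p_m)}\cdots e^{-t_1H(p_1)}\Big).\tag{S2}$$
Let $S$ be the semigroup of all values of all such maps. Let $S^\circ$ be the set of values taken at points where the map is a submersion. By Lemma S1 and (R1), $S^\circ$ is nonempty. It is open, and stable under transposition and under multiplication by $S$.

Choose an element of $S^\circ$ with a simple largest singular value and multiply it by its transpose. This gives $(\tau,M)\in S^\circ$, where $M$ is positive definite with a simple top eigenvalue. Let $e$ be a corresponding unit eigenvector.

**Lemma S2.** *For nonzero $u,u'$, there are $(T,G),(T,G')\in S^\circ$ with $Gu=\pm G'u'$. If $\langle e,G_0e\rangle<0$ for some $(t_0,G_0)\in S$, the sign can be taken to be $+$.*

*Proof.* After applying elements of the open set $S^\circ$, we may assume that $\langle e,u\rangle$ and $\langle e,u'\rangle$ are nonzero. In the second case, we may also assume that they have the same sign, by applying $G_0M^j$ to $u$ with $j$ large if necessary.

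Let $t$ be the time spent so far on $u$ minus the time spent on $u'$, and let $c=|\langle e,u\rangle/\langle e,u'\rangle|$. For large $k$, $(\tau+t/k,c^{1/k}M)\in S^\circ$. Thus $M^ku$ and $cM^ku'$ are reached at the same total time. They agree up to the sign and a relative error that tends to zero. So $\pm cM^ku'=R_kM^ku$ with $R_k\to\mathrm{Id}$. To finish, apply $(\tau,MR_k)\in S^\circ$ to $M^ku$ and $(\tau,M)$ to $cM^ku'$. $\square$

The rescaled difference $v=D/\varepsilon$ solves $\dot v=-\bar H(X,\varepsilon v)v$. For $\varepsilon=0$, this is the linearized equation.

**Lemma S3.** *Let $(T,G)\in S^\circ$, $x\in E$ and $u\ne0$. There are $c>0$ and a ball $O$ centered at $(0,Gu)$ such that the law of $(X_{T'},v_{T'})$, started at $(x',u')$, dominates $c\,\mathrm{Leb}|_O$ for all $(T',x',u',\varepsilon)$ near $(T,x,u,0)$.*

*Proof.* Represent $(T,G)$ by (S2) at a submersion point. Consider paths from $x$ to $0$ that rest successively at $p_1,\dots,p_m$, with fixed smooth transitions of duration $\eta$ and resting times $t_j-(m+1)\eta/m$. Their linearized propagators are products as in (S2), with inserted factors $\mathrm{Id}+O(\eta)$ that do not depend on $\mathbf t$. They therefore converge in $C^1$, as functions of $\mathbf t$, when $\eta\to0$.

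By the implicit function theorem, for small $\eta$ one such path $w$ has duration $T$, gives $v_T=Gu$, and is a submersion point of $\mathbf t\mapsto v_T$ on $\{\sum t_j=T\}$. Hence there are smooth variations $h_1,\dots,h_n$ of $w$, vanishing at both ends, on whose span the derivative of $v_T$ is invertible. Add $n$ linear variations $h_{n+1},\dots,h_{2n}$ that move the endpoint.

By Girsanov's theorem and Itô's formula, the density of the law of $X$ with respect to that of $x'+\sqrt2B$ is bounded below on bounded sets of paths. So we may replace $X$ by $x'+\sqrt2B$.

On $[0,T]$, write $\sqrt2B=\sum_{j\le2n}N_jh_j+R$, where $N$ is a nondegenerate Gaussian vector independent of $R$. Both are continuous linear functions of the path, so their values at $w-x$ lie in their supports. The map $N\mapsto(X_{T'},v_{T'})$ and its derivative are jointly continuous in $(N,R,T',x',u',\varepsilon)$, where $T'$ enters through Brownian scaling. At the values corresponding to $w$, this map is a local diffeomorphism with value $(0,Gu)$. The inverse function theorem with parameters, followed by a change of variables conditionally on $R$, proves the claim. $\square$

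**Lemma S4.** *There are $\beta\in(0,1)$ and a function $\psi(x,u)$, defined for $|u|=1$, such that*
$$|\psi(x,u)|\le C(1+|x|),\qquad|\psi(x,u)-\psi(x,u')|\le C(1+|x|)|u-u'|^\beta,$$
*and $\ell(x,v)=\log|v|+\psi(x,v/|v|)$ satisfies $\mathbb E_x\,\ell(X_t,J_tv)=\ell(x,v)+\lambda t$.*

*Proof.* Let $P_t$ be the semigroup of $X_t$ and the line spanned by $J_tv$. By Lemmas S2 and S3, any two states have neighborhoods whose transition laws overlap uniformly at some time. Total variation distance is nonincreasing in time. By compactness, the overlap is therefore uniform over $\{|x|\le1\}$ at a single time $T$. At time $T+1$, it is uniform over each set $\{|x|\le R\}$.

Apply (R2) with $\mathcal V=(1+|x|^2)^{1/2}$ and put $h(x,u)=-\langle u,H(x)u\rangle$. For some constant $\lambda'$,
$$|P_th-\lambda'|\le C(1+|x|)e^{-ct}.$$
Since $\mathbb E_x\log|J_tu|=\int_0^tP_sh\,ds$, the function $\psi=\int_0^\infty(P_th-\lambda')dt$ gives the stated identity with $\lambda'$. The average of $\log|J_tu|$ over the sphere is within a constant of $\log\|J_t\|$, so $\lambda'=\lambda$. Finally, $|P_th(x,u)-P_th(x,u')|\le Ce^{2Lt}|u-u'|$. Interpolating between the two bounds gives the Hölder estimate. $\square$

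**Lemma S5.** *There is at most one off-diagonal invariant law $\nu$. If it exists, it is absolutely continuous, and $Q_t(p,\cdot)\to\nu$ in total variation for $\nu$-almost every $p$. In the coordinates $(x,z)=(x,y-x)$, its support is $E\times F$, where $F$ has nonempty interior and meets every small sphere around $0$.*

*Proof.* **Support.** The support of an invariant law is stable under (S1) for every prescribed continuous path $X$. Using very fast paths and closedness, we see that it has the form $E\times F$. Using constant paths, we see that $F$ is forward invariant under each flow $\dot z=-(\nabla U(x+z)-\nabla U(x))$.

For $z\ne0$ and large $N$, dissipativity gives
$$\sum_{j=-N}^{N-1}\langle z,\nabla U((j+1)z)-\nabla U(jz)\rangle=\langle z,\nabla U(Nz)-\nabla U(-Nz)\rangle>0.$$
So one of these flows strictly decreases $|z|$. Consequently, the minimum of $|z|$ on $F\cap\{|z|\ge\varepsilon\}$ equals $\varepsilon$ whenever this set is nonempty.

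**Uniqueness.** Let $\nu,\nu'$ be ergodic and off-diagonal. Choose $z_j\in F$ and $z'_j\in F'$ of common norm $\varepsilon_j\to0$, with $z_j/\varepsilon_j\to u$ and $z'_j/\varepsilon_j\to u'$.

Suppose that $\langle e,Ge\rangle\ge0$ throughout $S$. The closed convex cone
$$\mathcal C=\{z:\langle e,Gz\rangle\ge0\text{ for all }(t,G)\in S\}$$
is stable under $S$, contains the open set $S^\circ e$, and contains no line. By Trotter's formula, the propagator of (S1) is a limit of matrices from $S$. So $\mathcal C$ and $-\mathcal C$ are absorbing. Lemmas S2 and S3, applied to $u$ and $e$, show that $\nu$ charges one of these cones. By ergodicity, it is carried by that cone. This is impossible, since $z$ is nonzero and has mean zero under $\nu$.

Thus Lemma S2 holds with the sign $+$. By Lemma S3 with $\varepsilon=\varepsilon_j$ and $j$ large, $\nu$ and $\nu'$ dominate a multiple of Lebesgue measure on a common open set. Hence $\nu=\nu'$, and $F$ has nonempty interior. Ergodic decomposition gives uniqueness. The flow consists of diffeomorphisms, so the nonzero absolutely continuous part of $\nu$ is invariant and therefore equals $\nu$.

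**Convergence.** Lemma S3 gives a set $O_1$ with $\nu(O_1)>0$, a nonzero measure $\eta\ll\nu$, and an interval of times on which $Q_t(p,\cdot)\ge\eta$ for all $p\in O_1$. By ergodicity, $O_1$ is accessible from $\nu$-almost every point. The times at which $\eta Q_t$ dominates a positive multiple of $\eta$ thus form an additive semigroup that contains an interval, and hence all large times. So, for almost every $p$, $Q_t(p,\cdot)$ dominates a positive multiple of $\eta$ at all large times. Now apply (R3). $\square$

**Lemma S6.** *If $\nu$ exists, then $\lambda>0$.*

*Proof.* Write $r=|z|$ and $N(\delta)=\nu(|x|\le1,\ r<\delta)$. This is positive by Lemma S5.

At a minimizer of the coercive function $U-a|x|^2/4$, we have $H\succeq(a/2)\mathrm{Id}$. By keeping $X$ near this point, we find, for each $A>1$, constants $T,p,\delta_0>0$ such that
$$\mathbb P_{x,z}(|X_T|\le1,\ |D_T|\le r/A)\ge p\qquad(|x|\le1,\ r<\delta_0).\tag{S3}$$
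Stationarity and the case $A=2$ give $N(\delta/2)\ge pN(\delta)$ for small $\delta$. Hence there is $q_0$ such that $N(A\delta)\le CA^{q_0}N(\delta)$ for all $A\ge1$ and small $\delta$.

Put $\mathcal W=e^{a|x|^2/4}$ and $\phi_\delta=(1+r/\delta)^{-q_0-1}$. Then $\mathcal{AW}\le(C-a^2|x|^2/4)\mathcal W$, and $\mathcal W$ times any polynomial is $\pi$-integrable. Along trajectories, $\log\phi_\delta$ has speed at most $(q_0+1)L$. Stationarity therefore gives $\nu(\mathcal W\phi_\delta)\le C\nu(1_{|x|\le R}\,\phi_\delta)$, with $C$ and $R$ independent of $\delta$. From $\{|x|\le R\}$, the unit ball is reached at time 1 with probability bounded below. Hence
$$\nu(\mathcal W\phi_\delta)\le C\nu(1_{|x|\le1}\phi_\delta)\le C\sum_{j\ge0}2^{-j(q_0+1)}N(2^j\delta)\le CN(\delta).\tag{S4}$$

Suppose that $\lambda\le0$, and let $\ell_t=\ell(X_t,D_t)$. Fix $A$ and $T$ so that the event in (S3) implies $\ell_T\le\ell_0-1$. For $r\le1$, Gronwall's lemma bounds $|D_T-J_Tz|$ by $r^2$ times a polynomial in $\sup_{t\le T}|X_t|$. With Lemma S4, this gives
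$$\mathbb E_{x,z}[\ell_T-\ell_0]\le C(1+|x|)^Cr^\beta.$$
For $r>1$, this bound is immediate.

Let $\chi$ be the $C^1$ convex function that vanishes on $[\log\delta,\infty)$ and has $\chi''=1_{[\log\delta-R',\log\delta]}$. Under $\nu$, the variable $\chi(\ell_T)-\chi(\ell_0)$ is an integrable difference of identically distributed variables, so it has mean zero. Expand it around $\ell_0$, use $0\le-\chi'(\ell)\le(\log\delta-\ell)^+$, and let $R'\to\infty$. This yields
$$\tfrac12\mathbb P_\nu(\ell_0<\log\delta,\ \ell_T\le\ell_0-1)\le C\,\nu\big((1+|x|)^Cr^\beta(\log\delta-\ell)^+\big).$$

By (S3), the left side is at least $N(\delta/C)/C\ge N(\delta)/C'$. Where $s=\log\delta-\ell$ is positive, we have $r\le\delta e^{-s}e^{C(1+|x|)}$. The integrand on the right is therefore at most $C\delta^\beta\mathcal W\phi_\delta$. By (S4), $N(\delta)\le C\delta^\beta N(\delta)$ for all small $\delta$, which is a contradiction. $\square$

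## 3 Proof of Theorem 2

We first argue as in [20]. Let $\mathcal L$ be the generator of the duplicated diffusion, for any constant $\Sigma$, and let $\varphi\in C_c^\infty$. The conditional mean increment of $\varphi(x_k,y_k)$ is $\gamma\mathcal L\varphi+o(\gamma)$, and its conditional variance is $O(\gamma)$. Summing gives $\Pi_K(\mathcal L\varphi)\to0$ in $L^1$. By the moment bounds and (R4), the random measures $\Pi_K$ are tight, and every limit in law is almost surely invariant.

Now take $\Sigma=\mathrm{Id}$. By Lemma S7, such a limit almost surely gives no mass to the diagonal of any chaotic block. By Theorem 1, it equals $\Pi_\star$. $\square$

The following lemma uses only Lemma S4 and the invariance just established.

**Lemma S7.** *Let $\lambda_i>0$. Then $\{x^i=y^i\}$ is null for $\Pi_\star$ and for every limit point $\bar\Pi$ of $\mathbb E\Pi_K$.*

*Proof.* **Step 1: the rescaled difference.** Let $P_i$ be the projection on $E_i$, and let $D_k=y_k^i-x_k^i$. Put $s_k=\gamma_{k+1}^{1/2}$ if $P_i\xi$ is not identically zero (case 1), and $s_k=\gamma_{k+1}$ otherwise (case 2). By (2),
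$$D_{k+1}=(\mathrm{Id}-\gamma\bar H_i(x^i_k,D_k))D_k+s_k\rho_k,\tag{S5}$$
where
$$s_k\rho_k=-\tfrac\gamma2\{\nabla U_i(y^i_{k+1/2})-\nabla U_i(y^i_k)\}-\gamma P_i\{\tfrac12\xi^1(y_k)+\tfrac12\xi^2(y_{k+1/2})-\xi^3(x_k)\}.$$

In case 1, $\rho_k=-\sqrt\gamma\,\Xi(x_k,y_k)+O(\gamma)$, where
$$\Xi(x,y)=P_i\{\tfrac12(\xi^1+\xi^2)(y)-\xi^3(x)\},$$
and the conditional mean of $\rho_k$ is $o(\gamma)$. Set $b=0$, $\Lambda=0$ and $A=\mathrm{Cov}\,\Xi$.

In case 2, $\rho_k=-\frac12\sqrt\gamma H_i(y^i_k)P_iZ^1+O(\gamma)$. Its conditional mean is $\gamma b(y_k)+o(\gamma)$, where $b=-\frac14\mathcal A\nabla U_i$. Decompose $Z^1$ along the independent variables $Z^1\pm Z^2$, and set $\Lambda=-H_i(y^i)/\sqrt8$ and $A=\Lambda^2$.

Let $\zeta_k=(D_k,s_k)$. By **A3**, $s_{k+1}/s_k=1-o(\gamma_k)$. Restart the chain at indices tending to infinity, divide $\zeta$ by its norm at the restart, and use the time scale $\Gamma$. If the initial values converge, (R4) gives convergence in law to $(X,Y,(v,s))$, where $s\ge0$ is constant and
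$$dv=-\bar H_i(X^i,Y^i-X^i)v\,dt+s\{b\,dt+\Lambda\,dB^i+A^{1/2}dB'\}.\tag{S6}$$
Here $B'$ is a Brownian motion independent of $B$, and $b,\Lambda,A$ are continuous functions of $(X,Y)$. The martingale problem is well posed: $(X,Y)$ solves a Lipschitz equation, and $v$ is then given by variation of constants.

**Step 2: the mean growth is nonpositive.** The shear $(v,s)\mapsto(v+s\rho,s)$ and its inverse have norm at most $1+|\rho|$. Thus, for large $k$, (S5) gives
$$\log\frac{|\zeta_{k+1}|}{|\zeta_k|}=\frac{s_k\langle D_k,\rho_k\rangle}{|\zeta_k|^2}+O(\gamma+|\rho_k|^2).$$
These increments have conditional mean and second moment $O(\gamma)$. Their sums over time windows of fixed length $T$ are therefore bounded in $L^2$.

Define $k(t)$ by $\Gamma_{k(t)}\le t<\Gamma_{k(t)+1}$, and let $\tau$ be an independent uniform time on $[0,\Gamma_K]$. Along a subsequence, the law of $(x,y,\zeta/|\zeta|)$ at index $k(\tau)$ converges to a measure $m$ with $(x,y)$-marginal $\bar\Pi$.

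The function $t\mapsto\mathbb E\log|\zeta_{k(t)}|$ is bounded above, and it is bounded below on $[0,T]$. Telescoping gives
$$\mathbb E\log(|\zeta_{k(\tau+T)}|/|\zeta_{k(\tau)}|)\le C_T/\Gamma_K.$$
Let $\Phi_T=\mathbb E\log|(v_T,s)|$, viewed as a function of the initial state in (S6). Step 1 and uniform integrability give
$$\int\Phi_T\,dm\le0.\tag{S7}$$
By Itô's formula, $\Phi_T/T$ is bounded below by a polynomial in $(x,y)$ that does not depend on $T$.

On $\{x^i\ne y^i\}$, $m$-almost surely $s=0$ and $v_0$ is the direction of $y^i-x^i$. There, $\Phi_T$ is the mean increment of $\log|Y^i-X^i|$. This increment is bounded, and the restriction of $\bar\Pi$ to this set is invariant. So this set contributes zero to (S7).

**Step 3: growth on the diagonal.** Let $x^i=y^i$. If $s=0$, Lemma S4 gives $\Phi_T/T\to\lambda_i$. If $s>0$, then conditionally on $B$, the vector $v_t$ is Gaussian with covariance $s^2R_t$, where
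$$R_t=\int_0^tJ_{u,t}A(X_u,Y_u)J_{u,t}^\top\,du$$
and $J_{u,t}$ is the linearized propagator on $E_i$.

Suppose that $\|R_{t_0}\|>\eta$ with probability $p>0$, for some $t_0,\eta>0$. On this event, $\|R_T\|\ge\eta|J_{t_0,T}w|^2$, where $w$ is a top unit eigenvector of $R_{t_0}$. A Gaussian vector with covariance $R$ has expected log-norm at least $\frac12\log\|R\|-C$, whatever its mean. Off the event, we use $|(v_T,s)|\ge s$. The Markov property and Lemma S4 now give $\liminf_T\Phi_T/T\ge p\lambda_i>0$.

It remains to exclude the set $\mathcal N=\{Q_t\,\mathrm{tr}A=0\text{ for all }t\ge0\}$. This set is absorbing. If $\bar\Pi(\mathcal N)>0$, then $\Pi'=\bar\Pi(\cdot\mid\mathcal N)$ is invariant, has both marginals $\pi$, and satisfies $\Pi'(\mathrm{tr}A)=0$. In case 2, this would force $H_i\equiv0$, contrary to **A1**. In case 1, the triangle inequality and the independence of $\xi^1,\xi^2$ give
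$$\Pi'(\mathrm{tr}A)^{1/2}\ge(1-2^{-1/2})\,\pi(\mathbb E|P_i\xi|^2)^{1/2}>0.$$

Thus $\liminf_T\Phi_T/T>0$ at $m$-almost every point with $x^i=y^i$. By Fatou's lemma and (S7), $\bar\Pi(x^i=y^i)=0$.

For $\Pi_\star$, repeat Steps 2 and 3 with the duplicated diffusion started from $\pi\otimes\pi$ and with $\zeta=(Y^i-X^i,0)$. The initial log-distance is integrable, the limiting marginal is $\Pi_\star$ by (3), and only the case $s=0$ occurs. $\square$

## 4 Proofs of the Variance Formulas

*Proof of Theorem 3.* For one SGLD step $\theta\to\theta'$ of size $\eta$, and for $h\in\mathcal P$, Taylor's formula gives
$$\mathbb E\,h(\theta')=(h+\eta\mathcal Ah+\eta^2\mathcal A_2h+\eta^3\mathcal A_3h)(\theta)+O(\eta^4).$$
The operators $\mathcal A_2,\mathcal A_3$ preserve $\mathcal P$ and are the same for both chains.

As in [1, 3], solve $\mathcal Ag_2=\mathcal A_2g-\pi(\mathcal A_2g)$, and put $h_3=\mathcal A_3g-\mathcal A_2g_2$. The conditional mean increment of $g-\eta g_2$ is
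$$\eta(f-\pi(f))+\eta^2\pi(\mathcal A_2g)+\eta^3h_3+O(\eta^4).$$

Sum this along either chain. The telescoping terms are $O_{\mathbb P}(1)$, since the steps are monotone. Apart from $\sum\sqrt{2\eta}\langle\nabla g,Z\rangle$, the martingale terms have variance $O(\sum\eta^2)=o(\Gamma_K)$. The $\eta$-weighted averages of $h_3$ converge to $\pi(h_3)$ in $L^1$, by the first paragraph of the proof of Theorem 2. Summation by parts then gives
$$\sum\eta^3h_3=(\pi(h_3)+o_{\mathbb P}(1))\sum\eta^3+O_{\mathbb P}(1).$$

Take twice the fine sum minus the coarse sum. The $\eta^2$ terms cancel, and we obtain
$$\sqrt{\Gamma_K}(\hat\pi_K(f)-\pi(f))=\tfrac\kappa2\,\pi(h_3)-\Gamma_K^{-1/2}M_K+o_{\mathbb P}(1),\tag{S8}$$
where $\kappa=\lim_K\Gamma_K^{-1/2}\sum_{k\le K}\gamma_k^3$ and
$$M_K=\sum_{k<K}\sqrt{\gamma_{k+1}}\{2\langle\nabla g(y_k),Z^1+Z^2\rangle-\sqrt2\langle\nabla g(x_k),Z\rangle\}.$$
Here we replaced $\nabla g(y_{k+1/2})$ by $\nabla g(y_k)$, which adds a martingale of variance $o(\Gamma_K)$. The normalized bracket of $M_K$ is
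$$\int\{8|\nabla g(y)|^2+2|\nabla g(x)|^2-8\langle\nabla g(y),\Sigma\nabla g(x)\rangle\}\,d\Pi_K.\tag{S9}$$

For $\Sigma=\mathrm{Id}$, Theorem 2 and the moment bounds show that (S9) converges in probability to
$$5\sigma^2(f)-8\,\mathbb E|\mu_B(\nabla g)|^2,\tag{S10}$$
which equals (4). The moment bounds also give Lyapunov's condition, so the martingale central limit theorem applies.

For $\|\Sigma\|<1$, the duplicated diffusion is elliptic and has a unique invariant law. By the argument for (3), this law is $\mathbb E[\mu_{\tilde B}\otimes\mu_B]$, where $\tilde B$ and $B$ are the two correlated Brownian motions. So (S9) converges to
$$5\sigma^2(f)-8\,\mathbb E\langle\mu_B(\nabla g),\Sigma\mu_{\tilde B}(\nabla g)\rangle.$$
By the Cauchy-Schwarz inequality, this is at least (S10). $\square$

*Proof of Theorem 4.* By (4) and (S10), the ratio lies in $[1,5]$, and
$$\sigma_{\rm R}^2(f)-\sigma^2(f)=4\int|\nabla g(x)-\nabla g(y)|^2\,d\Pi_\star.\tag{S11}$$
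If no block is chaotic, $\Pi_\star$ is diagonal and the ratio is 1.

Otherwise, take a unit vector $w$ in a chaotic block $E_i$. Let $g_j=j^{-1}\sin(j\langle w,\cdot\rangle)$ and $f_j=\mathcal Ag_j$. Since $\pi$ and $\nu_i$ are absolutely continuous, the Riemann-Lebesgue lemma gives $\sigma^2(f_j)\to1$ and
$$\mathbb E|\mu_B(\nabla g_j)|^2=\int\cos(j\langle w,x\rangle)\cos(j\langle w,y\rangle)\,d\nu_i\to0.$$
By (S10), the ratio tends to 5.

Finally, suppose that $\mathbb R^d$ is a single chaotic block and that (S11) vanishes. By Lemma S5, $\nabla g$ has an open set of periods. It is therefore constant, and $f=\pi(f)+\mathcal Ag$ has the stated form. $\square$

*Proof of Proposition 5.* Each chain is still an SGLD chain, so (S8) holds. By the form of the bracket (S9), it suffices to show that the $\gamma$-weighted frequency of reflections tends to zero in mean.

Put $D_k=y_k-x_k$, $r=|D_k|$ and $\delta=\gamma^{1/8}$. Then
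$$D_{k+1}-D_k=-\gamma\bar HD_k+1_{r>\delta}\sqrt{8\gamma}\,N\,D_k/r+O(\gamma),$$
where $N$ is a standard scalar Gaussian and the last term has conditional mean $O(\gamma^2)$.

Let $\chi\ge0$ be smooth, compactly supported and equal to 1 on $[0,R]$. Define a bounded nondecreasing function $\phi$ on $[0,\infty)$ by
$$\phi'(r)=\tfrac14\int_r^\infty\chi(t)e^{L(t^2-r^2)/8}dt,$$
so that $4\phi''+Lr\phi'=-\chi$. Set $\Psi_k(z)=\phi(\sqrt{|z|^2+\gamma_{k+1}})$. For $1\le j\le3$, the $j$-th derivative of $\Psi_k$ is $O(1+(|z|+\sqrt\gamma)^{1-j})$.

If $r\le\delta$, a second-order expansion bounds the conditional mean increment of $\Psi_k$ by $O(\gamma\delta+\gamma^{3/2})$. If $r>\delta$, the step exceeds $r/2$ with probability $O(\gamma^p)$ for every $p$. A third-order expansion then bounds the mean increment by $\gamma(4\phi''+Lr\phi')(r)+o(\gamma)$.

In both cases, the mean increment is at most $-\gamma1_{\delta<r\le R}+o(\gamma)$. The functions $\Psi_k$ are uniformly bounded and nonincreasing in $k$. Summing therefore shows that the weighted frequency of $\{\delta<r\le R\}$ tends to zero in mean. Letting $R\to\infty$ and using the moment bounds completes the proof. $\square$
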